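\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{\bf Population Monotonicity in $b$-Matching Games\\ Is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $b$-matching game, every vertex $v$ of an edge-weighted graph is a player who may take up to $b_v$ distinct partners, and a coalition earns the weight of its best $b$-matching.
A population monotonic allocation scheme divides the profit of every coalition so that nobody loses when a newcomer arrives.
We determine the complexity of deciding whether such a scheme exists.
On triangle-free graphs, existence is characterized by at most one inequality per edge.
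On $K_4$-free graphs, the problem is EXPTIME-complete, even if the game is totally balanced, the weights are polynomially bounded integers, and the capacities, degrees and bandwidth are bounded by a large absolute constant.
Thus, unconditionally, it has no polynomial-time algorithm.
The problem is also EXPTIME-complete for linear production games, and for flow games on series-parallel networks with unit capacities in which a player may own several arcs.

\medskip
\noindent\textbf{JEL Classification:} C71, C78, C63.
\end{abstract}

\section{Introduction}

Many markets let a participant hold several bilateral contracts at once.
Think of a group of firms that can run joint ventures in pairs.
Firms $u$ and $v$ earn $w_{uv}$ from their venture, and firm $v$ has staff for at most $b_v$ ventures.
The best that a consortium can do is to choose a maximum weight $b$-matching among its members.
The resulting cooperative game is a \emph{$b$-matching game}.
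It is a \emph{matching game} if $b\equiv 1$, and a \emph{multiple partners assignment game} if the graph is bipartite.

The core and the nucleolus of these games have received much attention; see the survey of Benedek et al.~\cite{BBJPY23}.
Sotomayor \cite{Soto92} proves that the core is non-empty on bipartite graphs.
Bir\'o et al.~\cite{BKPW18} show that core membership can be tested in polynomial time for $b\le 2$ and is coNP-complete for $b\equiv 3$.
K\"onemann et al.~\cite{KTZ21} prove that computing the nucleolus is NP-hard.
Convexity turns out to be easier, as Kumabe and Maehara \cite{KM20} recognize it in almost linear time.

Population monotonic allocation schemes (PMASes), introduced by Sprumont \cite{Spru90}, address the formation of a coalition as well as its stability.
Their cost-sharing counterparts also underlie group strategyproof mechanisms \cite{MS01}.
Convex games have a PMAS, and games with a PMAS are totally balanced, so the basic question is which totally balanced games have one.
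Sprumont \cite{Spru90} and Norde and Reijnierse \cite{NR02} answer it by systems of inequalities over all coalitions.
For a game given by a network, one wants an answer that can be read off the network.
Efficient criteria of this kind are due to Hamers et al.~\cite{HMN14} for coloring games, Xiao et al.~\cite{XFD20} for vertex cover games, and Wang et al.~\cite{WXDX22} for independent set games.

The work closest to ours is that of Xiao and Fang \cite{XF22}.
They prove that a matching game has a PMAS exactly when each component of its graph is a double-star whose centers form a dominant pair.
Solymosi \cite{Soly22} obtains the bipartite case independently.
Xiao and Fang propose $b$-matching games for further study, and Wang et al.~\cite{WXDX22} ask for characterizations in flow games and linear production games.

We show that none of these three classes has an efficient characterization.
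Deciding whether a PMAS exists is EXPTIME-complete in each of them, where in flow games a player may own several arcs, as in \cite{KZ82}.
This rules out polynomial-time algorithms without any unproved hypothesis.
For $b$-matching games we also find the exact threshold in terms of the clique number.
On triangle-free graphs, and hence for all multiple partners assignment games, a generalization of dominant pairs gives a linear-time test.
On $K_4$-free graphs the problem is EXPTIME-complete, even for totally balanced games with bounded capacities, degrees and bandwidth.

The hardness proof borrows several ideas.
Expressing Horn rules by linear inequalities goes back to Dobkin et al.~\cite{DLR79}, and the exponential jump in complexity under succinct descriptions is studied in \cite{PY86}.
We treat the steps of a deterministic machine as undirected, following Lewis and Papadimitriou \cite{LP82}, and we encode them by single-letter changes in a word, following Wrochna \cite{Wroc18}.
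Two further difficulties are specific to PMASes.
The only available constraints are monotonicity constraints between nested coalitions.
Moreover, every vertex of every gadget is a player, so a scheme must also be built for all coalitions in which the gadgets are broken.

Section \ref{sec:pre} fixes the terminology.
Section \ref{sec:main} contains the characterization and the hardness results.
Section \ref{sec:dis} lists the cases that remain open.

\section{Preliminaries}
\label{sec:pre}

We write $S+p$ and $S-p$ for $S\cup\{p\}$ and $S\setminus\{p\}$, and $[P]\in\{0,1\}$ for the truth value of a statement $P$.
Vectors are compared coordinatewise.

A \emph{game} $\Gamma=(N,\gamma)$ assigns a profit $\gamma(S)$ to each coalition $S\subseteq N$, with $\gamma(\emptyset)=0$.
It is \emph{totally balanced} if the profit of every coalition $S$ can be divided among its members so that each $R\subseteq S$ receives at least $\gamma(R)$.
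A \emph{PMAS} is a family of payoffs $x_{S,p}$, for $p\in S\subseteq N$, with the following properties:
\begin{itemize}
\item[--] \emph{efficiency}: $\sum_{p\in S}x_{S,p}=\gamma(S)$;
\item[--] \emph{monotonicity}: $x_{S,p}\le x_{S',p}$ whenever $p\in S\subseteq S'$.
\end{itemize}
A game with a PMAS is \emph{population monotonic}.
For $R\subseteq S\subseteq S'$ and $p\in S$, the two properties give
\begin{equation}\label{eq:basic}
\sum_{q\in R}x_{S,q}\ge\gamma(R)
\qquad\text{and}\qquad
x_{S,p}\le x_{S',p}\le\gamma(S')-\gamma(S'-p).
\end{equation}
All our games are non-negative, so all payoffs are non-negative too.

Let $G=(V,E)$ be a simple graph with positive rational edge weights $w$ and positive integer vertex capacities $b$.
A \emph{$b$-matching} is a set of edges that meets each vertex $v$ at most $b_v$ times; no edge is used twice.
In the \emph{$b$-matching game} $\Gamma_G$, the player set is $V$ and $\gamma(S)$ is the largest weight of a $b$-matching of $G[S]$.
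The graph has \emph{bandwidth} at most $k$ if its vertices can be ordered so that adjacent vertices are at most $k$ positions apart.
Its treewidth is then at most $k$ as well.

In a \emph{flow game} \cite{KZ82}, every arc of a capacitated network with one source and one sink is owned by a player, and $\gamma(S)$ is the maximum flow value on the arcs owned by members of $S$.
In a \emph{linear production game} \cite{Owen75}, $\gamma(S)=\max\{c^{T}f: Af\le\sum_{p\in S}d_p,\ f\ge0\}$, where the data are non-negative and $A$ has no zero column.
Games of both kinds are totally balanced \cite{KZ82,Owen75}.

In all three classes, $\gamma(S)$ is computable in polynomial time.
The definition of a PMAS is a linear program of exponential size, so population monotonicity can be decided in $\EXP$.
Hardness refers to polynomial-time many-one reductions.

\section{Deciding population monotonicity}
\label{sec:main}

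Subsection \ref{sub:tf} settles triangle-free graphs.
Subsection \ref{sub:split} proves the hardness of an auxiliary problem on monotone set functions.
Subsection \ref{sub:struct} builds a graph from an instance of that problem, and Subsection \ref{sub:thm} derives the main theorem.

\subsection{Triangle-free graphs}
\label{sub:tf}

Call a vertex $v$ \emph{constrained} if its degree exceeds $b_v$.
In that case let $\theta_v>0$ be the $(b_v+1)$-th largest weight of an edge at $v$.
An edge $uv$ between constrained vertices is \emph{dominant} if $w_{uv}\ge\theta_u+\theta_v$.
The following proof extends the arguments for $b\equiv1$ in \cite{Soly22,XF22}.

\begin{theorem}\label{thm:tf}
Let $G$ be triangle-free.
Then $\Gamma_G$ is population monotonic if and only if every edge between two constrained vertices is dominant.
This can be tested with $O(|V|+|E|)$ arithmetic operations.
\end{theorem}

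\begin{proof}
$(\Longrightarrow)$.
Let $x$ be a PMAS and let $uv$ join two constrained vertices.
Choose a set $R$ of $b_u$ neighbors of $u$, other than $v$, whose edges to $u$ weigh at least $\theta_u$.
Since $G[R+u+v]$ is a star, \eqref{eq:basic} gives $x_{\{u,v\},v}\le\max\{0,w_{uv}-\theta_u\}$.
Adding the symmetric inequality yields
\[
w_{uv}\le\max\{0,w_{uv}-\theta_u\}+\max\{0,w_{uv}-\theta_v\}.
\]
Each term on the right is less than $w_{uv}$, so both are positive, and $w_{uv}\ge\theta_u+\theta_v$.

$(\Longleftarrow)$.
Divide the weight of each edge into non-negative shares for its ends.
A dominant edge gives each end $v$ at least $\theta_v$.
An edge with exactly one constrained end gives everything to that end.
Other edges are divided arbitrarily.
Let $x_{S,v}$ be the largest total share that $v$ can collect from at most $b_v$ edges of $G[S]$.
This is monotone in $S$, and $\sum_{v\in S}x_{S,v}\ge\gamma(S)$.

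For the reverse inequality, list the edges at each vertex $v$ by non-increasing weight.
Let $v$ select the first $b_v$ of them that lie in $G[S]$, or all of those if there are fewer.
If $v$ is constrained, the first $b_v$ edges of its full list include its dominant edges and have shares at least $\theta_v$, while the share of each later edge equals its weight and is at most $\theta_v$.
Hence the selection of every vertex $v$ attains $x_{S,v}$.
An edge selected by only one end has share zero at that end.
The edges selected by both ends therefore form a $b$-matching of weight $\sum_{v\in S}x_{S,v}$.

The numbers $\theta_v$ are found by linear-time selection.
\end{proof}

\subsection{A splitting problem}
\label{sub:split}

A \emph{splitting instance} consists of a finite set $X$, a non-decreasing function $g:2^X\to\mathbb Z$, subsets $U_1,U_2\subseteq X$, and distinct elements $s_1\in U_1$ and $s_2\in U_2$.
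Put $u_i(T)=[T\cap U_i\neq\emptyset]$ and $u=(u_1,u_2)$.
A \emph{split} is a map $\alpha=(\alpha_1,\alpha_2):2^X\to\mathbb R^2$ such that
\begin{equation}\label{eq:split}
[s_i\in T]\le\alpha_i(T)\le u_i(T)\qquad(T\subseteq X,\ i=1,2),
\end{equation}
and the three functions $\alpha_1$, $\alpha_2$ and $g-\alpha_1-\alpha_2$ are non-decreasing.
The instance has \emph{width} $\kappa$ if $X$ is partitioned into sets $X_1,\dots,X_m$ of size at most $\kappa$, with $m\ge2$ and $U_1\cup U_2\subseteq X_1$, and
\[
g(T)=\sum_{t=1}^{m-1}g_t\bigl(T\cap(X_t\cup X_{t+1})\bigr).
\]
Here each $g_t$ is given by a table, is non-decreasing, takes values in $\{0,\dots,\kappa\}$, and vanishes on $\emptyset$.

Fix an $\EXP$-complete language $\mathcal L$.
We translate an input $I$ into Boolean constraints, then into a labeling problem on words, and finally into a splitting instance of constant width.

The Boolean variables have type $1$ or type $2$.
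A \emph{square} is a tuple $(p_{11},p_{12};p_{21},p_{22})$ in which $p_{ik}$ is a variable of type $i$ or one of the constants $0,1$.
It stands for the constraint
\[
(p_{11}\vee p_{12})\wedge(p_{21}\vee p_{22})\ \Longrightarrow\ p_{11}\wedge p_{12}\wedge p_{21}\wedge p_{22}.
\]

\begin{lemma}\label{lem:squares}
For every input $I$ there is a system of squares that is satisfiable if and only if $I\in\mathcal L$.
Its variables and squares have binary names of a common length polynomial in $|I|$, and the entries of a square are computable in polynomial time from $I$ and its name.
\end{lemma}

\begin{proof}
Alternating polynomial space equals $\EXP$ \cite{CKS81}.
So some alternating polynomial-space machine, with two successors for each non-final configuration, accepts the complement of $\mathcal L$.
Take its configurations as variables of type $1$.
For a configuration $p$ with successors $p',p''$, write the rule $p'\wedge p''\to p$ if $p$ is universal, and the rules $p'\wedge1\to p$ and $p''\wedge1\to p$ if $p$ is existential.
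Add $1\wedge1\to p$ for each accepting $p$, and $p\wedge1\to0$ for the initial configuration $p$ on $I$.
These rules are satisfiable exactly when $I\in\mathcal L$.

Replace each rule $p\wedge p'\to p''$ by the squares
\[
(p',p';1,f),\qquad(p,p;f,f'),\qquad(1,p'';f',f'),
\]
where $f,f'$ are new variables of type $2$.
The squares imply the rule.
Conversely, if the rule holds, they are satisfied by $f=p'$ and $f'=p\wedge p'$.
Each square and each variable can be named by a configuration and a bounded index.
Unused names of squares stand for $(0,0;0,0)$.
\end{proof}

Next we fix a deterministic one-tape machine $\mathcal M$, independent of $I$, that works on $m=\mathrm{poly}(|I|)$ cells.
Its first cell holds one of three markers $\vdash_\mu$, where the \emph{mode} $\mu$ is $\{1\}$, $\{2\}$ or $\{1,2\}$.
Its last cell holds $\dashv$.
The machine moves its head in every step, and never alters or passes the markers.
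The other cells carry a read-only track containing $I$, a binary query track, and a scratch track.

A \emph{start configuration} has the head on the first cell in state $q_0$, and arbitrary query and scratch tracks.
From there, $\mathcal M$ erases the scratch track, reads an index $k\in\{1,2\}$ and the name of a square from the beginning of the query track, and acts as follows.
\begin{itemize}
\item[--] In mode $\{1,2\}$, it outputs the name of the square.
\item[--] In mode $\{i\}$, it computes the entry $p_{ik}$. If this is a variable, it outputs its name. If this is $1$ or $0$, it halts on the last cell in state $q_{\rm yes}$ or $q_{\rm no}$, respectively.
\end{itemize}
To output a name means to erase everything else from the writable tracks and halt on the first cell in a special state.
So each square and each variable has its own unique \emph{output configuration}.

We encode configurations by words.
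For each tape symbol $c$ there are letters $c^{\sL}$ and $c^{\sR}$, used to the left and to the right of the head.
There are \emph{head letters} $h=(q,c)$.
For each non-halting head letter $h$ and tape symbol $d$ there is a \emph{shadow letter} $\langle h,d\rangle$, which marks a cell with symbol $d$ that the head is entering.
Finally there are three \emph{true letters} $\top,\top_1,\top_2$ and a letter $\bot$.

The alphabet $\Sigma_t$ of position $t$ contains the letters whose tape symbol can occur in cell $t$ on input $I$, except that $\Sigma_1$ has no letters $c^{\sR}$ and $\Sigma_m$ has no letters $c^{\sL}$.
In addition, $\Sigma_1$ contains $\top_1,\top_2,\bot$, and every other $\Sigma_t$ contains $\top,\bot$.
Writing $\sL$ and $\sR$ for arbitrary letters of those kinds, the \emph{allowed pairs} are
\begin{gather*}
\sL\sL,\quad \sR\sR,\quad \sL h,\quad h\sR,\quad \sL\langle h,d\rangle,\quad \langle h,d\rangle\sR,\quad
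\sL\top,\quad \top\top,\quad \top_i\top,\quad \sL\bot,\quad \bot\bot,\\
h\langle h,d\rangle\ \text{ if $h$ moves right},\qquad \langle h,d\rangle h\ \text{ if $h$ moves left}.
\end{gather*}
A word $\omega\in\Sigma_1\times\dots\times\Sigma_m$ is \emph{proper} if all its consecutive pairs are allowed.
The mode of a letter of $\Sigma_1$ is that of its marker, with mode $\{i\}$ for $\top_i$ and mode $\emptyset$ for $\bot$.
Let $\mu(\omega)$ be the mode of the first letter of $\omega$.

The following unordered pairs of letters are \emph{switches}.
\begin{itemize}
\item[--] \emph{Machine switches.} If $h$ writes $c'$, enters state $q'$ and moves right, these are $\{d^{\sR},\langle h,d\rangle\}$, $\{h,c'^{\sL}\}$ and $\{\langle h,d\rangle,(q',d)\}$, for all $d$. If $h$ moves left, exchange $\sL$ and $\sR$.
\item[--] \emph{Gate switches.} These are $\{(q_0,\vdash_{\{i\}}),(q_0,\vdash_{\{1,2\}})\}$ for $i=1,2$.
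\item[--] \emph{Sweep switches.} These are $\{(q_{\rm yes},\dashv),\top\}$, $\{c^{\sL},\top\}$, $\{\vdash_{\{i\}}^{\sL},\top_i\}$, $\{(q_{\rm no},\dashv),\bot\}$ and $\{c^{\sL},\bot\}$, for all $c$ and $i$.
\end{itemize}
A \emph{move} is a pair of proper words that differ in one position, by a switch.
The modes of the two words are always nested.

\begin{lemma}\label{lem:words}
The proper words that do not end in $\top$ or $\bot$ can be read as configurations of $\mathcal M$ in such a way that every machine move joins equal or consecutive configurations.
Every step of $\mathcal M$ is realized by three machine moves.
Gate moves join start configurations that differ only in their mode.
\end{lemma}

\begin{proof}
Such a word contains neither a true letter nor $\bot$.
By the list of allowed pairs, it consists of letters $\sL$, a middle part, and letters $\sR$, where the middle part is $h$, $h\langle h,d\rangle$, $\langle h,d\rangle h$ or $\langle h,d\rangle$.
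It cannot be longer, because $h$ moves in only one direction.
In the first three cases, read $h$ as the head and the shadow as the symbol $d$.
In the last case, read the shadow as the head letter $(q',d)$, where $q'$ is the state entered by $h$.

Suppose that $h$ moves right; the other case is symmetric.
Both words of a move are proper.
Hence the switch $\{d^{\sR},\langle h,d\rangle\}$ needs the left neighbor $h$, the switch $\{h,c'^{\sL}\}$ needs a right neighbor $\langle h,d\rangle$, and the third switch needs a middle part of length one.
The first and third keep the configuration, and the second performs one step.
A full step is
\[
h\,d^{\sR},\qquad h\,\langle h,d\rangle,\qquad c'^{\sL}\langle h,d\rangle,\qquad c'^{\sL}(q',d).
\]
Finally, only a letter $\sR$ can follow both letters of a gate switch.
\end{proof}

Put $\psi(\omega)=[\mu(\omega)=\{1,2\}]$, and write $|\beta|=\beta_1+\beta_2$.
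A \emph{labeling} assigns a vector $\beta(\omega)\in\mathbb R^2$ to each proper word, subject to the following conditions.
\begin{enumerate}[label=(L\arabic*)]
\item $[\omega_1=\top_i]\le\beta_i(\omega)\le[i\in\mu(\omega)]$ for $i=1,2$.
\item If $\{\omega,\omega'\}$ is a move and $\mu(\omega)\subseteq\mu(\omega')$, then $\beta(\omega)\le\beta(\omega')$ and $|\beta(\omega')|-|\beta(\omega)|\le\psi(\omega')-\psi(\omega)$.
\end{enumerate}
In particular, a move that preserves $\psi$ preserves the label.
A labeling is \emph{normal} if $\beta(\omega)$ is the indicator vector of $\mu(\omega)$ whenever $\omega$ ends in $\top$, and is zero whenever $\omega$ ends in $\bot$.

\begin{lemma}\label{lem:label}
If a labeling exists, then $I\in\mathcal L$.
If $I\in\mathcal L$, then a normal labeling exists.
\end{lemma}

\begin{proof}
Let $\beta$ be a labeling.
It is constant along runs of $\mathcal M$.
Declare a variable of type $i$ true if $\beta_i=1$ at its output configuration.
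In mode $\{i\}$, sweep moves that preserve $\psi$ lead from a configuration with head letter $(q_{\rm yes},\dashv)$ to $\top_i\top\cdots\top$, and from one with head letter $(q_{\rm no},\dashv)$ to $\bot\cdots\bot$.
By (L1), the values of $\beta_i$ at these words are $1$ and $0$.

Now fix a square.
By the above, its start configurations with mode $\{i\}$ and index $k$ have $\beta_i=1$ exactly when $p_{ik}$ is true.
Its start configurations with mode $\{1,2\}$ all have the same label, since they have the same output.
If the premise of the square holds, the gate moves force this label to be $(1,1)$.
Then (L2) gives $|\beta|\ge1$ at the start configurations with mode $\{i\}$, for both $i$ and both $k$.
By (L1) this means $\beta_i=1$, so all four entries are true.
Thus $I\in\mathcal L$ by Lemma \ref{lem:squares}.

Conversely, take a satisfying assignment.
Label the words ending in $\top$ or $\bot$ as normality prescribes.
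For any other proper word $\omega$, run $\mathcal M$ from its configuration.
\begin{itemize}
\item[--] If it halts with $(q_{\rm yes},\dashv)$, let $\beta(\omega)$ be the indicator vector of $\mu(\omega)$.
\item[--] If it reaches the output configuration of a variable of type $i$, let $\beta_i(\omega)$ be the value of that variable, and let the other coordinate be $0$.
\item[--] If it reaches the output configuration of a square, let $\beta(\omega)=(p_{11}\vee p_{12},\,p_{21}\vee p_{22})$.
\item[--] In all other cases, including infinite runs, let $\beta(\omega)=0$.
\end{itemize}
Then (L1) holds, and machine and sweep moves preserve the label.
In a gate move, the word of mode $\{i\}$ has $\beta_i=p_{ik}$ and other coordinate $0$, while the word of mode $\{1,2\}$ has label $(p_{11}\vee p_{12},\,p_{21}\vee p_{22})$.
So (L2) could fail only if the latter is $(1,1)$ and $p_{ik}=0$, which the square forbids.
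\end{proof}

The last step must handle all sets of letters, most of which encode no word.
The sweeps are there for this purpose.
They ensure that a letter $\top_i$ or $\bot$ in the first position is visible throughout any correctly formed prefix.

\begin{lemma}\label{lem:split}
There is a constant $\kappa$ for which it is $\EXP$-hard to decide whether a splitting instance of width $\kappa$ has a split.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_m$ be disjoint copies of $\Sigma_1,\dots,\Sigma_m$.
We write $T_t=T\cap X_t$ and regard a word as a set with one element in each $X_t$.
Let $s_i=\top_i$, and let $U_i$ consist of the letters of $X_1$ whose mode contains $i$.

The \emph{$t$-th link} of $T$ is the pair $(T_t,T_{t+1})$.
It is \emph{short} if one of the two sets is empty.
It is \emph{sound} if each of them is a single letter or a switch, and every pair in $T_t\times T_{t+1}$ is allowed.
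Otherwise it is \emph{crowded}.
A crowded link stays crowded when letters are added.
Define
\[
\varphi_t(T)=
\begin{cases}
|T_t|+|T_{t+1}|-|X_t|-|X_{t+1}|&\text{if the $t$-th link is short,}\\
0&\text{if it is sound,}\\
|T_t|+|T_{t+1}|&\text{if it is crowded,}
\end{cases}
\]
and let $g=u_1u_2+2\sum_{t<m}(\varphi_t-\varphi_t(\emptyset))$.
Adding a letter to $T_t$ or $T_{t+1}$ raises $\varphi_t$ by at least $1$, unless the link is sound both before and after.
So the instance has constant width, and it is computable in polynomial time.

Suppose that $\alpha$ is a split.
On proper words, \eqref{eq:split} is (L1).
Let $\{\omega,\omega'\}$ be a move with $\mu(\omega)\subseteq\mu(\omega')$.
All links of $\omega\cup\omega'$ are sound, so
\[
g(\omega\cup\omega')=g(\omega')=g(\omega)+\psi(\omega')-\psi(\omega).
\]
The first equality forces $\alpha(\omega\cup\omega')=\alpha(\omega')$.
Comparing $\omega$ with $\omega\cup\omega'$ then gives (L2).
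Hence $I\in\mathcal L$.

Conversely, let $I\in\mathcal L$ and let $\beta$ be a normal labeling.
Call $T$ sound, and put $\tau(T)=m$, if all its links are sound.
Otherwise let $\tau(T)$ be the index of its first link that is not sound, and call $T$ short or crowded according to that link.
With $\tau=\tau(T)$, define
\[
\alpha(T)=
\begin{cases}
\max\{\beta(\omega):\omega\subseteq T\text{ a word}\}&\text{if $T$ is sound,}\\
[T_\tau\text{ contains a true letter}]\cdot u(T)&\text{if $T$ is short,}\\
[T_\tau\neq\{\bot\}]\cdot u(T)&\text{if $T$ is crowded,}
\end{cases}
\]
where the maximum is coordinatewise.
Across a sound link, a true letter is followed only by $\top$, and $\bot$ only by $\bot$.
Together with normality, this gives two facts in all three cases.
\begin{enumerate}[label=(\Alph*)]
\item If $T_t$ contains a true letter for some $t\le\tau$, then $\alpha(T)=u(T)$.
\item If $T_t=\{\bot\}$ for some $t\le\tau$, then $T_\tau=\{\bot\}$ and $\alpha(T)=0$.
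\end{enumerate}
Clearly $0\le\alpha\le u$, and (A) with $t=1$ gives the lower bound in \eqref{eq:split}.

We show next that $\alpha$ is non-decreasing.
Let $T\subseteq T'$, $\tau=\tau(T)$ and $\tau'=\tau(T')$.
We may assume $\alpha(T)\ne0$, so $T_1,\dots,T_\tau$ are non-empty.
Then one of the following holds.
\begin{itemize}
\item[--] Both sets are sound. The maximum for $T'$ ranges over more words.
\item[--] $T'$ is crowded and $\tau'\le\tau$. By (B) we have $T_{\tau'}\ne\{\bot\}$, so $T'_{\tau'}\ne\{\bot\}$ and $\alpha(T')=u(T')$.
\item[--] $T$ is short and $\tau'\ge\tau$. Then $T'_\tau$ contains a true letter, and $\alpha(T')=u(T')$ by (A).
\end{itemize}
In each case $\alpha(T)\le\alpha(T')$.

It remains to show that $g-|\alpha|$ is non-decreasing.
Let $T'$ arise from $T$ by adding a letter in position $t$.
Since $0\le|\alpha|\le2$, we may assume that the links containing position $t$ are sound in both sets.
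Then no link changes its kind, and we must prove
\begin{equation}\label{eq:cheap}
|\alpha(T')|-|\alpha(T)|\le u_1(T')u_2(T')-u_1(T)u_2(T).
\end{equation}

Suppose that the sets are sound.
The words in a sound set are proper, and two of them that differ in one position form a move.
By (L2), $\alpha(T)=\beta(\omega)$ for every word $\omega\subseteq T$ of largest mode, and for such a word $u_1(T)u_2(T)=\psi(\omega)$.
Either $\omega$ also has largest mode in $T'$, or one move takes it to a word that does.
So \eqref{eq:cheap} follows from (L2).

Suppose that the sets are not sound.
Then $t\ne\tau$, so the bracket in the definition of $\alpha$ is the same for both.
If it is $0$, then \eqref{eq:cheap} is clear.
If it is $1$, then \eqref{eq:cheap} says that $u_1+u_2-u_1u_2=\max\{u_1,u_2\}$ does not increase.
An increase requires $t=1$ and, as the first link is sound, $T_1=\{\bot\}$.
But then the bracket is $0$ by (B).
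\end{proof}

\subsection{Fundamental structures}
\label{sub:struct}

Fix a splitting instance of width $\kappa$.
We build a graph $G$ in which the elements of $X$ are vertices, called \emph{controls}.
Two special players will receive $\alpha_1$ and $\alpha_2$.
A large group of players, held together by heavy edges, will receive $g-\alpha_1-\alpha_2$ up to a constant.

We first express $g$ by clauses.
For $t<m$ and $A\subseteq X_t\cup X_{t+1}$, the condition $T\cap(X_t\cup X_{t+1})\ne A$ is a clause $C$ on the variables $X_t\cup X_{t+1}$, in which exactly the members of $A$ are negated.
Give it the weight $D_C=\kappa+1-g_t(A)>0$.
Then
\begin{equation}\label{eq:clauses}
\sum_C D_C\,[T\text{ satisfies }C]=g(T)+\text{const}.
\end{equation}
Let $M_j>0$ be the total weight of the clauses in which $j$ is negated, and put $L=2+\max_jM_j$.

The graph is made of \emph{blocks}.
Each block has a set of controls called its \emph{scope}, some private vertices called \emph{workers}, and some \emph{block edges}.
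\begin{itemize}
\item[--] The \emph{clause block} of $C$ has the variables of $C$ as its scope. It has a worker $o$ and a worker $v_j$ for every negated variable $j$. Its edges are $oj$ for each unnegated $j$, and $ov_j$ and $v_jj$ for each negated $j$. They all have weight $D_C$.
\item[--] An \emph{agent block} has parameters $(s,U,M)$ with $s\in U\subseteq X$, and its scope is $\{s\}$. It has workers $z,z',z''$ and two more private vertices, the \emph{agent} $a$ and the \emph{rival} $r$. The edges $rz''$, $z''z'$, $z'z$, $za$, and $z'j$ for $j\in U-s$, have weight $D=L+M$. The edge $as$ has weight $M$, and the edge $sz$ has weight $L$.
\end{itemize}
We take one clause block per clause.
We take two \emph{main} agent blocks with parameters $(s_i,U_i,1)$ and agents $a_1,a_2$.
For each control $j$ we also take a \emph{toll} block, which is an agent block with parameters $(j,\{j\},M_j)$ and agent $\bar a_j$.

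Each block receives as many new vertices, called \emph{hubs}, as it has block edges.
Each hub is labeled by a control in the scope, and each such control is used at least once.
Each control $j$ receives a new vertex $y_j$, its \emph{guard}.
The \emph{frame} $Z$ is the set of all workers, hubs and guards.
We add two kinds of edges.
\begin{itemize}
\item[--] The \emph{sensors} of $j$ are $y_j$ and the hubs labeled $j$. Each is joined to $j$ by a \emph{sensor edge} of weight $L$.
\item[--] Each hub is joined by \emph{heavy edges} to all workers of its block and to the guards of all controls in the scope. Heavy edges have weight $W=2|Z|^2\Lambda$, where $\Lambda$ is the total weight of all other edges.
\end{itemize}
Let $H$ be the graph of heavy edges on $Z$, and write $H[S]$ for $H[S\cap Z]$.
The capacity of a hub or guard is its degree in $H$, and that of a worker is its degree in $H$ plus one.
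Agents have capacity $1$.
The capacity of a control or rival is its degree in $G$.

For a coalition $S$, call a sensor in $S$ \emph{active} if one of its $H$-neighbors is outside $S$.
Call a block \emph{complete} if $S$ contains all its hubs and all their $H$-neighbors.
The heavy edges form a $b$-matching and $W>\Lambda$, so every optimal $b$-matching of $G[S]$ contains $H[S]$.
Hence
\begin{equation}\label{eq:value}
\gamma(S)=W\,|E(H[S])|+L\cdot\#\{\text{sensor edges of $G[S]$ at active sensors}\}+\sum_B\lambda_B(S).
\end{equation}
Here $\lambda_B(S)$ is the largest weight of a set of block edges of $B$ in $G[S]$ that meets the agent, if there is one, at most once, and meets each worker at most $1+n_B$ times, where $n_B$ is the number of hubs of $B$ outside $S$.

\begin{lemma}[Clause-property]\label{lem:clause}
If the block $B$ of a clause $C$ is complete in $S$ and $T=S\cap X$, then
\[
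\lambda_B(S)=D_C\bigl([T\text{ satisfies }C]+\#\{j\in T: j\text{ is negated in }C\}\bigr).
\]
\end{lemma}

\begin{proof}
We seek a maximum matching in a forest.
Some maximum matching contains all pendant edges $v_jj$ with $j\in T$.
After that, $o$ can be matched exactly when an unnegated variable is present or a negated one is absent.
\end{proof}

Thus the clause blocks produce $g$, together with a surplus $M_j$ for each control $j$ that is present.
The toll block of $j$ will take this surplus away from the frame.

\begin{lemma}[Agent-property]\label{lem:agent}
Let an agent block $B$ be complete in $S$.
Put $\sigma=[s\in S]$ and $\varepsilon=[S\cap(U-s)\ne\emptyset]$.
Then $\lambda_B(S)$ is given by the following table.
\[
\begin{array}{l|cc}
 & a\notin S & a\in S\\\hline
r\notin S & D+L\sigma & 2D\\
r\in S,\ \varepsilon=1 & 2D+L\sigma & 3D\\
r\in S,\ \varepsilon=0 & 2D & 2D+M\sigma
\end{array}
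\]
\end{lemma}

\begin{proof}
All block edges at $z'$ and $z''$ have weight $D$.
So we may assume that an optimum uses $z''z'$ in the first row, $rz''$ and an edge $z'j$ in the second row, and $rz''$ in the third row.
In the first two rows, what remains lies in the triangle $z,a,s$, where $z$ and $a$ can take one edge each.
It is worth $L\sigma$ without $a$, and $D=L+M$ with $a$.
In the third row, $z$ can take the edge $zz'$ of weight $D$, which leaves $a$ free to take $as$.
\end{proof}

The next lemma lets each component of $H[S]$ act as a single player.

\begin{lemma}[Component-property]\label{lem:comp}
The game $S\mapsto|E(H[S])|$ on $Z$ has a PMAS $\eta$ such that $\eta_{S',p}\ge\eta_{S,p}+|Z|^{-2}$ whenever $p\in S\subseteq S'$ and the component of $p$ is larger in $H[S']$ than in $H[S]$.
\end{lemma}

\begin{proof}
Order the edges of $H$.
Call an edge of $H[S]$ \emph{redundant} if its ends are joined by a path of earlier edges of $H[S]$.
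It stays redundant when $S$ grows.
The other edges form a spanning tree in each component.
Pay a vertex in a component $K$ the amount $1-1/|K|$, plus $1/2$ for each redundant edge at it.
This is efficient and monotone, and $1-1/|K|$ rises by at least $|Z|^{-2}$ when $K$ grows.
\end{proof}

\subsection{The complexity of population monotonicity}
\label{sub:thm}

\begin{lemma}\label{lem:nec}
If $\Gamma_G$ is population monotonic, then the splitting instance has a split.
\end{lemma}

\begin{proof}
Let $x$ be a PMAS.
For $T\subseteq X$, let $S_T$ consist of $T$, the frame and all agents.
No sensor is active in $S_T$.
By \eqref{eq:clauses}, \eqref{eq:value} and Lemmas \ref{lem:clause} and \ref{lem:agent},
\begin{equation}\label{eq:top}
\gamma(S_T)=g(T)+\sum_{j\in T}M_j+\text{const}.
\end{equation}
Consider an agent block with $T\cap U=\emptyset$.
The last row of Lemma \ref{lem:agent} gives $\gamma(S_T+r)=\gamma(S_T+r-a)$.
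So \eqref{eq:basic} yields
\begin{equation}\label{eq:zero}
x_{S_T,a}=0\qquad\text{if }T\cap U=\emptyset.
\end{equation}

Put $\delta_j(T)=x_{S_T,j}+x_{S_T,\bar a_j}-M_j$ if $j\in T$, and $\delta_j(T)=0$ otherwise.
Since $\gamma(\{j,\bar a_j\})=M_j$, the function $\delta_j$ is non-negative and non-decreasing.
By efficiency, \eqref{eq:top}, and \eqref{eq:zero} for the toll blocks,
\[
g(T)+\text{const}=x_{S_T,a_1}+x_{S_T,a_2}+\sum_{j\in X}\delta_j(T)+\sum_{p\in Z}x_{S_T,p}.
\]
Let $\alpha_i'(T)=x_{S_T,a_i}+\delta_{s_i}(T)\ge0$.
The identity shows that $\alpha'_1$, $\alpha'_2$ and $g-\alpha'_1-\alpha'_2$ are non-decreasing.
If $T\cap U_i=\emptyset$, then $\alpha_i'(T)=0$ by \eqref{eq:zero}.
If $s_i\in T$, then \eqref{eq:basic} gives
\[
\alpha_i'(T)\ge\gamma(\{s_i,a_i,\bar a_{s_i}\})-M_{s_i}=1.
\]
Put $\alpha_i=\min\{\alpha_i',1\}$.
Both $\alpha_i$ and $\alpha_i'-\alpha_i$ are non-decreasing, so $\alpha$ is a split.
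\end{proof}

\begin{lemma}\label{lem:suf}
If the splitting instance has a split, then $\Gamma_G$ is population monotonic.
\end{lemma}

\begin{proof}
Let $\alpha$ be a split, let $S$ be a coalition, and put $T=S\cap X$.
For a component $K$ of $H[S]$, put $X_K=\{j\in X:y_j\in K\}$.

\emph{Payoffs outside the frame.}
Controls and rivals get $0$.
The agent of a block with parameters $(s,U,M)$ gets $M[s\in S]$, with one exception.
If the $i$-th main block is complete and its workers lie in the component $K$, then
\[
x_{S,a_i}=
\begin{cases}
\alpha_i(T\cap X_K)&\text{if its rival is not in $S$,}\\
u_i(T)&\text{if its rival is in $S$.}
\end{cases}
\]
Completeness implies $s_i\in X_K$, so $[s_i\in S]\le\alpha_i(T\cap X_K)\le u_i(T)$.
Hence these payoffs are monotone in $S$.
Let $\pi_B(S)$ be $\lambda_B(S)$ minus the payoff of the agent of $B$, if $B$ has an agent in $S$, and $\lambda_B(S)$ otherwise.

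\emph{Payoffs in the frame.}
Assign each block edge that has a worker end to one such end, once and for all.
We define the \emph{income} $J_K(S)$ of each component $K$ of $H[S]$.
\begin{itemize}
\item[--] If $K$ is a single worker, then $J_K(S)$ is the weight of the block edges of $G[S]$ assigned to it. If this worker is the vertex $z$ of an agent block whose agent is present, we subtract the payoff of that agent.
\item[--] Otherwise $J_K(S)$ is the weight of the sensor edges of $G[S]$ at active sensors in $K$, plus the sum of $\pi_B(S)$ over the blocks with a worker in $K$. We call these the \emph{blocks of $K$}.
\end{itemize}
Note that $|J_K(S)|\le\Lambda$.
With $\eta$ from Lemma \ref{lem:comp}, a player $p\in K$ gets
\begin{equation}\label{eq:pay}
x_{S,p}=W\eta_{S\cap Z,p}+J_K(S)/|K|.
\end{equation}

\emph{Efficiency.}
By \eqref{eq:value}, we only need to see that each block $B$ contributes exactly $\pi_B(S)$ to the incomes.
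If $S$ contains a worker and a hub of $B$, then all its workers and hubs in $S$ lie in one component, and the claim holds.
If $S$ contains no worker of $B$, then the only possible block edge is $as$, and $\pi_B(S)=0$.
Suppose that $S$ contains workers but no hub of $B$.
Then these workers are isolated in $H[S]$ and can take all their block edges.
An optimum uses every available block edge with a worker end, and uses $as$ exactly when $a,s\in S$ and $z\notin S$.
So the incomes of the workers again add up to $\pi_B(S)$.

\emph{Monotonicity in the frame.}
Let one new player join $S$, and let $K$ be a component of $H[S]$.
If $K$ grows, the first term of \eqref{eq:pay} rises by at least $W|Z|^{-2}=2\Lambda$, which covers any change in the second.
So assume that $K$ remains a component.
It suffices to prove that its income does not fall.

If $K$ is a single worker, its block is incomplete before and after the arrival.
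A subtracted payoff can rise only when $a$ or $s$ arrives, and it rises by at most $M$.
At that moment $z$ gains the edge $za$ or $zs$, whose weight is at least $L\ge M$.

Now suppose that $K$ is not a single worker.
Every block of $K$ has a hub in $K$.
An $H$-neighbor of a vertex of $K$ is present exactly when it lies in $K$.
Thus $K$ determines which of its sensors are active, which hubs and workers of its blocks are present, and which of its blocks are complete.
Consequently the arrival of a frame vertex does not change $J_K$.
The arrival of any other player lowers no $\lambda_B$, so we only have to examine the agent blocks of $K$.

Consider a toll block or an incomplete main block.
Its agent gets $M[s\in S]$.
When the agent arrives, the edge $as$ raises $\lambda_B$ by at least this amount.
Hence $\pi_B$ can fall only when $s$ arrives, and then by at most $M$.

Consider a complete main block, so that $M=1$ and $D=L+1$.
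By Lemma \ref{lem:agent}, $\pi_B$ has the following values.
\[
\begin{array}{l|cc}
 & a_i\notin S & a_i\in S\\\hline
r\notin S & D+L\sigma & 2D-\alpha_i(T\cap X_K)\\
r\in S & 2D+L\sigma\varepsilon & 2D+L\varepsilon
\end{array}
\]
As $0\le\alpha_i\le1$, the arrival of $a_i$ or $r$ does not lower $\pi_B$.
The arrival of a control lowers it by at most the increase of $\alpha_i(T\cap X_K)$.

We may therefore assume that the newcomer is a control $j$.
The only possible losses of $K$ are:
\begin{enumerate}[label=(\roman*)]
\item at most $M_j$ in the toll block of $j$;
\item at most $1$ in the $i$-th main block, if it is incomplete and $j=s_i$;
\item at most the increase of $\alpha_i(T\cap X_K)$ in the $i$-th main block, if it is complete.
\end{enumerate}

Case $1$: $K$ contains no sensor of $j$.
Then $j\notin X_K$.
Moreover, no agent block with $s=j$ is a block of $K$, because all its hubs are sensors of $j$.
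So there is no loss.

Case $2$: $K$ contains an active sensor of $j$.
Its sensor edge brings $L\ge M_j+2$, which covers all losses.

Case $3$: $K$ contains sensors of $j$, and none of those is active.
Every hub labeled $j$ is an $H$-neighbor of $y_j$, so $y_j\in K$.
Hence $K$ contains all hubs of all blocks with $j$ in their scope.
Each of these blocks has a hub labeled $j$, which is not active.
So each of them is complete and is a block of $K$.
In particular, loss (ii) does not occur, and every variable of every clause containing $j$ lies in $X_K$.
By Lemma \ref{lem:clause} and \eqref{eq:clauses}, the clause blocks bring
\[
M_j+g(T+j)-g(T)=M_j+g\bigl((T\cap X_K)+j\bigr)-g(T\cap X_K).
\]
Since $\alpha$ is a split, this covers loss (i) and both losses (iii).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Deciding whether a $b$-matching game is population monotonic is $\EXP$-complete.
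There is a constant $k$ such that this remains true for totally balanced games on $K_4$-free graphs whose capacities, degrees and bandwidth are at most $k$ and whose weights are integers not exceeding $k|V|^3$.
\end{theorem}

\begin{proof}
Membership was noted in Section \ref{sec:pre}, and hardness follows from Lemmas \ref{lem:split}, \ref{lem:nec} and \ref{lem:suf}.
We check that $G$ obeys the restrictions.

Let layer $t$ consist of $X_t$, the guards of these controls, and the private vertices and hubs of their toll blocks and of the clause blocks for $g_t$.
Add the main blocks to layer $1$.
The layers have bounded size, and every edge joins equal or consecutive layers.
This bounds the bandwidth, degrees and capacities.
All weights except $W$ are bounded, and $W=O(|V|^3)$.

Agents and rivals have degree at most $2$, and controls are pairwise non-adjacent.
So a $K_4$ would lie in the frame or consist of a control and a triangle of the frame.
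Hubs are pairwise non-adjacent, and the other frame vertices induce a forest in which guards are isolated.
Hence the frame has no $K_4$, and each of its triangles contains two workers of one block.
No control is adjacent to two workers of one block.
Thus $G$ is $K_4$-free.

Finally, we show that $\gamma(S)$ equals the optimum of the fractional $b$-matching problem on $G[S]$, with edge variables in $[0,1]$.
If a heavy edge has value below $1$, then each saturated end of it meets a non-heavy edge of positive value.
Since $W>2\Lambda$, shifting value to the heavy edge improves the solution.
So every fractional optimum uses all heavy edges fully.
In the remaining problem, the constraints at controls are redundant.
Replacing each control by one leaf per incident edge turns the non-heavy edges into a forest, so this problem has an integral optimum.

The fractional problem is a linear production game.
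Each vertex $v$ owns $b_v$ units of a resource $v$, and one unit of a resource $(v,e)$ for each edge $e$ at $v$.
The product $e=uv$ has price $w_e$ and uses one unit of each of $u$, $v$, $(u,e)$ and $(v,e)$.
Hence $\Gamma_G$ is totally balanced \cite{Owen75}.
\end{proof}

The last paragraph of the proof also gives the following result.

\begin{corollary}\label{cor:lp}
Deciding whether a linear production game is population monotonic is $\EXP$-complete, even for $0/1$ matrices with four ones in each column.
\end{corollary}

In a flow game, a single player can take the place of the whole frame.

\begin{theorem}\label{thm:flow}
Deciding whether a flow game, in which a player may own several arcs, is population monotonic is $\EXP$-complete, even on series-parallel networks with unit capacities.
\end{theorem}

\begin{proof}
Take a splitting instance of width $\kappa$.
The players are the elements of $X$ and five more players $z,a_1,a_2,r_1,r_2$.
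For a coalition $S$, put $T=S\cap X$, and let each player's name also denote the indicator of that player's presence in $S$.
Define
\[
\gamma(S)=z\,g(T)+\sum_{i=1}^2\min\Bigl\{a_i+\min\{r_i,z\},\ z+s_i+\min\Bigl\{z,\sum_{j\in U_i}j\Bigr\}\Bigr\}.
\]
Since $g_t$ is non-decreasing and $g_t(\emptyset)=0$, its contribution to $z\,g(T)$ is
\[
\sum_{\ell=1}^{\kappa}\min\Bigl\{z,\sum_{A:\,g_t(A)\ge\ell}\ \min_{j\in A}j\Bigr\}.
\]
Drop the terms with an empty inner sum.
Read each occurrence of a player as a unit arc owned by that player, each sum as a parallel composition, and each minimum as a series composition.
This realizes $\gamma$ as a flow game with $O(m)$ arcs.
The $i$-th minimum in $\gamma$ equals $a_is_i$ if $z=0$, and $\min\{a_i+r_i,1+u_i(T)\}$ if $z=1$.

Let $x$ be a PMAS, and put $S_T=T\cup\{z,a_1,a_2\}$, so that $\gamma(S_T)=g(T)+2$.
Let $\alpha_i'(T)$ be the payoff of $a_i$ in $S_T$, plus that of $s_i$ if $s_i\in T$.
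Then $\alpha_1'$, $\alpha_2'$ and $g-\alpha_1'-\alpha_2'$ are non-decreasing.
If $s_i\in T$, then $\alpha_i'(T)\ge\gamma(\{a_i,s_i\})=1$.
If $u_i(T)=0$, then $a_i$ contributes nothing to $S_T+r_i$, so $\alpha_i'(T)=0$.
As before, the functions $\min\{\alpha_i',1\}$ form a split.

Conversely, let $\alpha$ be a split.
Pay $a_i$ the amount $[s_i\in T]$ if $z$ is absent, $\alpha_i(T)$ if $z$ is present and $r_i$ is absent, and $u_i(T)$ if both are present.
Pay $z$ the amount
\[
g(T)+\sum_{i=1}^2\Bigl(r_i+(1-r_i)\,a_i\bigl(1-\alpha_i(T)\bigr)\Bigr),
\]
and pay everyone else $0$.
These payoffs add up to $\gamma(S)$, and each is monotone because $\alpha$ is a split.
\end{proof}

\begin{corollary}
For each of the three classes in Theorem \ref{thm:main}, Corollary \ref{cor:lp} and Theorem \ref{thm:flow}, the following statements hold.
\begin{enumerate}[label={\emph{(\roman*)}}]
\item There is $\epsilon>0$ such that no deterministic algorithm decides population monotonicity in time $O(2^{n^\epsilon})$ on inputs of length $n$.
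\item For every $\ell$, some game in the class has no PMAS although all its subgames with at most $\ell$ players have one.
\item Unless $\mathrm{PSPACE}=\EXP$, no necessary and sufficient condition for population monotonicity can be checked in polynomial space.
\end{enumerate}
\end{corollary}

\begin{proof}
By the time hierarchy theorem \cite{HS65}, some language in $\EXP$ cannot be decided in time $O(2^n)$.
It reduces to our problem with polynomial growth in length, which gives (i).
If (ii) failed, testing all subgames with at most $\ell$ players would be a polynomial-time algorithm.
Statement (iii) follows directly from $\EXP$-hardness.
\end{proof}

\section{Discussion}
\label{sec:dis}

Dominant pairs describe population monotonicity for arbitrary capacities as long as the graph has no triangle.
Once triangles are allowed, no description by obstructions of bounded size exists, and the problem is as hard as any that can be solved in exponential time.
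Neither bounded treewidth nor total balancedness removes this difficulty.

The constant in Theorem \ref{thm:main} depends on a fixed Turing machine, and we have made no attempt to reduce it.
It would be interesting to know the smallest capacity bound at which hardness sets in.
The case $b\equiv1$ is tractable \cite{XF22}, and the results on the core \cite{BKPW18} make $b\le2$ the natural case to study next.
Our reductions use unequal edge weights in $b$-matching games and players with several arcs in flow games.
They leave open unweighted $b$-matching games, and flow games in which every player owns exactly one arc.

\end{document}
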